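# An elementary proof of the $H^1$ regularity of optimal controls in pointwise state-constrained elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of a monotone semilinear elliptic Dirichlet problem with a positive quadratic control cost, control bounds in $H^1(\Omega)\cap L^\infty(\Omega)$, and pointwise state constraints. Casas and Tröltzsch proved that strict local minima satisfying a linearized Slater condition belong to $H^1(\Omega)$. We give a short proof that uses no Lagrange multiplier, adjoint state or measure. The optimal control is compared with a single family of controls, obtained from a coercive auxiliary equation. The argument also covers non-strict local minima, bounded measurable coefficients and every dimension $n\ge2$.

**Mathematics Subject Classification.** 49N60, 49K20, 35J61.

**Keywords and phrases.** Optimal control, pointwise state constraints, regularity of optimal controls, maximum principle.

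## 1. Introduction

This paper is concerned with the smoothness of locally optimal controls for semilinear elliptic equations when both the control and the state are constrained pointwise. The question arises in the finite element analysis of such problems, see Deckelnick and Hinze [8] and Meyer [10], because the attainable order of approximation depends on the regularity of the control.

The usual source of regularity is the formula $\bar u=\operatorname{Proj}_{[\alpha,\beta]}(-\bar\varphi/N)$, where $\alpha,\beta$ are the control bounds and $N>0$ weights the control cost. With state constraints, the adjoint state $\bar\varphi$ solves an equation with a measure on the right-hand side and need not belong to $H^1(\Omega)$. Nevertheless, Casas and Tröltzsch [6, Thm. 4.3] showed that $\bar u\in H^1(\Omega)$ if $\alpha,\beta\in H^1(\Omega)\cap L^\infty(\Omega)$ and a linearized Slater condition holds. They approximate the problem by problems with finitely many state constraints, prove that the minimizers converge and that the Slater condition persists, and bound the multipliers. Then they test the adjoint equations with truncated adjoint states, which is justified by $W^{1,r}$ regularity.

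The shortest proof known to us combines the multiplier rule (cf. Casas [4]) with a fact from the theory of measure data: the truncations of $\bar\varphi$ belong to $H^1_0(\Omega)$; see Boccardo and Gallouët [1] and Dal Maso, Murat, Orsina and Prignet [7]. This observation is not ours. We recall it from the literature following [6], in particular from Casas, Mateos and Vexler [5], whose main subject is the improved regularity of the multiplier. Written in full, that proof linearizes the problem, obtains a measure by separation and Riesz representation, and solves the adjoint equation with this measure. It then derives the projection formula, regularizes the measure, estimates the truncations and identifies their limit.

Here we keep only the linearization. It shows that a decrease of the control cost must be paid for by a proportional displacement of the state in the maximum norm (Theorem 3.2). We apply this inequality to the controls $u_\varepsilon=\operatorname{Proj}_{[\alpha,\beta]}(w_\varepsilon)$, where
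$$
\varepsilon Bw_\varepsilon+\operatorname{Proj}_{[\alpha,\beta]}(w_\varepsilon)=\bar u,\qquad w_\varepsilon\in H_0^1(\Omega),
$$
and $B$ is the linearized state operator. The linearized displacement is exactly $-\varepsilon w_\varepsilon$. One test function bounds $w_\varepsilon$ in $L^\infty(\Omega)$, a second one bounds it in $H_0^1(\Omega)$, and the theorem follows. Every equation that occurs is an ordinary variational equation in $H^1_0(\Omega)$.

Two classical ideas enter. Proving regularity by inserting the solution of a singularly perturbed equation into a variational inequality goes back to Brézis and Stampacchia [3]. Restoring feasibility by mixing with a Slater point is the standard device of exact penalization; see Bonnans and Shapiro [2]. Our contribution is the choice of the auxiliary equation and the resulting proof, which we have not seen elsewhere. Our hypotheses are weaker than those of [6], but we claim no novelty for this, since the truncation argument also permits such a weakening.

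## 2. The control problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with Lipschitz boundary $\Gamma$, and let $K\subset\bar\Omega$ be compact. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$. The state $y_u$ of a control $u\in L^\infty(\Omega)$ is determined by
$$
Ay+a_0(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}
$$
Here $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$, with $a_{ij}\in L^\infty(\Omega)$ and $\sum_{i,j}a_{ij}(x)\xi_i\xi_j\ge\lambda_A|\xi|^2$ for some $\lambda_A>0$, all $\xi\in\mathbb R^n$ and a.e. $x$. The problem is
$$
\text{(P)}\quad
\begin{cases}
\displaystyle\min J(u)=\int_\Omega L(x,y_u(x))\,dx+\frac N2\|u\|_2^2,\\[2mm]
u\in\mathcal U_{\alpha,\beta}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\text{ a.e.}\},\\[1mm]
a(x)\le g(x,y_u(x))\le b(x)\quad\forall x\in K.
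\end{cases}
$$
The data are subject to the following hypotheses.

**(A1)** $N>0$, and $\alpha,\beta\in L^\infty(\Omega)$ satisfy $\alpha\le\beta$. We put $M=\max\{\|\alpha\|_\infty,\|\beta\|_\infty\}$.

**(A2)** $a_0$ is a Carathéodory function, of class $C^1$ in $y$, with $\partial_ya_0\ge0$ and $a_0(\cdot,0)\in L^p(\Omega)$ for some $p>n/2$. For each $R>0$, the function $\partial_ya_0(x,\cdot)$ is bounded and Lipschitz on $[-R,R]$, uniformly in $x$.

**(A3)** $L$ is a Carathéodory function, of class $C^1$ in $y$, with $L(\cdot,0)\in L^1(\Omega)$. For each $R>0$ there is $\psi_R\in L^1(\Omega)$ such that $|\partial_yL(x,y)|\le\psi_R(x)$ whenever $|y|\le R$.

**(A4)** $g$ and $\partial_yg$ are continuous on $K\times\mathbb R$. The bounds $a,b:K\to[-\infty,+\infty]$ satisfy $a<b$. Each of them is finite on a closed, possibly empty, set and is continuous there.

We use one result of linear elliptic regularity. *For $f\in L^p(\Omega)$ and $0\le d\in L^\infty(\Omega)$, the solution $z\in H_0^1(\Omega)$ of $Az+dz=f$ belongs to $C(\bar\Omega)$, and*
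$$
\|z\|_\infty\le C\|f\|_p\quad\text{with $C$ independent of $d$ and $f$.} \tag{2.2}
$$
For $d=0$, see Stampacchia [11] or [9, Thms. 8.16 and 8.29]. In general, the weak maximum principle gives $|z|\le A^{-1}|f|$, and then $Az=f-dz\in L^p(\Omega)$.

As is well known, it follows that (2.1) has a unique solution $y_u\in H_0^1(\Omega)\cap C(\bar\Omega)$. Indeed, if $a_0$ is cut off at $|y|=R$, the equation is uniquely solvable by monotonicity. Its solution satisfies $Ay+dy=u-a_0(\cdot,0)$ with some bounded $d\ge0$, so the cut-off is inactive for large $R$ by (2.2).

From now on, $\bar u$ is a local minimum of (P) with respect to the norm of $L^\infty(\Omega)$. Every local minimum with respect to $L^2(\Omega)$ has this property. We set
$$
\bar y=y_{\bar u},\qquad c=\partial_ya_0(\cdot,\bar y),\qquad \bar g=g(\cdot,\bar y),\qquad \bar g_y=\partial_yg(\cdot,\bar y),\qquad \bar L_y=\partial_yL(\cdot,\bar y).
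$$
Let $B=A+c:H_0^1(\Omega)\to H^{-1}(\Omega)$. For $v\in L^\infty(\Omega)$, we write $z_v=B^{-1}v\in H_0^1(\Omega)\cap C(\bar\Omega)$. The last hypothesis is the linearized Slater condition.

**(A5)** There is $u_0\in\mathcal U_{\alpha,\beta}$ such that $a<\bar g+\bar g_yz_{u_0-\bar u}<b$ on $K$.

By (A4) and compactness, there is then $\rho>0$ with
$$
a+\rho\le\bar g+\bar g_yz_{u_0-\bar u}\le b-\rho\quad\text{on }K. \tag{2.3}
$$
Each of (A1)–(A5) is implied by the assumption with the same label in [6].

## 3. A first order optimality condition

We begin with the usual linearization, of which only the directional form is needed.

**Lemma 3.1.** *Let* (A1)–(A4) *hold and $v\in L^\infty(\Omega)$. Then, as $t\downarrow0$,*
$$
g(\cdot,y_{\bar u+tv})=\bar g+t\,\bar g_yz_v+o(t)\quad\text{uniformly on }K, \tag{3.1}
$$
$$
J(\bar u+tv)=J(\bar u)+tJ'(\bar u)v+o(t),\quad\text{where}\quad J'(\bar u)v=\int_\Omega\bar L_yz_v\,dx+N(\bar u,v). \tag{3.2}
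$$

*Proof.* The quotient $q_t=(y_{\bar u+tv}-\bar y)/t$ solves $Aq_t+c_tq_t=v$, where
$$
c_t=\int_0^1\partial_ya_0(\cdot,\bar y+stq_t)\,ds\ge0 .
$$
By (2.2), $\|q_t\|_\infty$ is bounded independently of $t$, so $\|c_t-c\|_\infty=O(t)$ by (A2). Since $B(q_t-z_v)=(c-c_t)q_t$, a second use of (2.2) shows that $q_t\to z_v$ uniformly. Now (3.1) follows from the uniform continuity of $\partial_yg$ on compact sets, and (3.2) from dominated convergence. $\square$

The next inequality takes the place of the optimality system. It holds for all $u\in\mathcal U_{\alpha,\beta}$, whether or not $y_u$ satisfies the state constraints.

**Theorem 3.2.** *Let $\bar u$ be a local minimum of* (P) *and let* (A1)–(A5) *hold. Put $\gamma=\max_K|\bar g_y|$ and*
$$
\kappa=\frac1N\Big(\|\bar L_y\|_1+\frac\gamma\rho\,|J'(\bar u)(u_0-\bar u)|\Big).
$$
*Then*
$$
(\bar u,\bar u-u)\le\kappa\,\|z_{\bar u-u}\|_\infty\qquad\forall u\in\mathcal U_{\alpha,\beta}. \tag{3.3}
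$$

*Proof.* Fix $u\in\mathcal U_{\alpha,\beta}$ and $r>\gamma\|z_{\bar u-u}\|_\infty/\rho$, and let $v=(u-\bar u)+r(u_0-\bar u)$. For $0<t\le1/(1+r)$, the control $\bar u+tv$ is a convex combination of $\bar u$, $u$ and $u_0$, and so lies in $\mathcal U_{\alpha,\beta}$. By (3.1),
$$
g(\cdot,y_{\bar u+tv})=\Big[(1-tr)\bar g+tr\big(\bar g+\bar g_yz_{u_0-\bar u}\big)\Big]-t\,\bar g_yz_{\bar u-u}+o(t).
$$
The bracket lies between $a+tr\rho$ and $b-tr\rho$, by (2.3) and the feasibility of $\bar u$. By the choice of $r$, the remaining terms have modulus less than $tr\rho$ on $K$ when $t$ is small. Thus $\bar u+tv$ is feasible for small $t$, and (3.2) gives $J'(\bar u)v\ge0$. This means
$$
N(\bar u,\bar u-u)\le-\int_\Omega\bar L_yz_{\bar u-u}\,dx+rJ'(\bar u)(u_0-\bar u).
$$
Letting $r\downarrow\gamma\|z_{\bar u-u}\|_\infty/\rho$ yields (3.3). $\square$

## 4. Regularity of the optimal control

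We denote the pointwise projection onto $[\alpha(x),\beta(x)]$ by
$$
Pw=\max\{\alpha,\min\{w,\beta\}\}.
$$
Recall that the maximum and the minimum of two functions of $H^1(\Omega)$ belong to $H^1(\Omega)$, and that their gradient agrees at almost every point with one of the two given gradients [9, Sect. 7.4].

**Theorem 4.1.** *Let $\bar u$ be a local minimum of* (P) *in the sense of $L^\infty(\Omega)$, and let* (A1)–(A5) *hold. Then $\bar u=P\bar w$ for some $\bar w\in H_0^1(\Omega)$ with $\lambda_A\|\nabla\bar w\|_2^2\le\kappa M$. If moreover $\alpha,\beta\in H^1(\Omega)$, then $\bar u\in H^1(\Omega)$ and*
$$
\|\nabla\bar u\|_2^2\le\frac{\kappa M}{\lambda_A}+\|\nabla\alpha\|_2^2+\|\nabla\beta\|_2^2. \tag{4.1}
$$

This contains [6, Thm. 4.3]. That theorem assumes in addition that $n\le3$, that $\bar u$ is a strict local minimum in $L^2(\Omega)$, that the $a_{ij}$ are continuous, and that $\psi_R\in L^p(\Omega)$ with $p>n/2$.

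*Proof of Theorem 4.1.* For $\varepsilon>0$ we consider the equation
$$
\varepsilon Bw_\varepsilon=\bar u-Pw_\varepsilon,\qquad w_\varepsilon\in H_0^1(\Omega). \tag{4.2}
$$
We solve it, bound its solution uniformly, and then insert $Pw_\varepsilon$ into (3.3).

*Step 1: Equation (4.2) has a solution.* Since $c\ge0$, Poincaré's inequality gives $\sigma>0$ with $\langle Bz,z\rangle\ge\lambda_A\|\nabla z\|_2^2\ge\sigma\|z\|_2^2$ on $H_0^1(\Omega)$. Hence $(I+\varepsilon B)^{-1}$ maps $L^2(\Omega)$ into $H_0^1(\Omega)$ and has norm at most $(1+\varepsilon\sigma)^{-1}$ as an operator in $L^2(\Omega)$. The map $w\mapsto w-Pw$ is pointwise $1$-Lipschitz. Therefore
$$
w\mapsto(I+\varepsilon B)^{-1}(\bar u+w-Pw)
$$
is a contraction of $L^2(\Omega)$, and its fixed point solves (4.2).

*Step 2: $\|w_\varepsilon\|_\infty\le M$.* Let $\zeta=(w_\varepsilon-M)^+-(-w_\varepsilon-M)^+\in H_0^1(\Omega)$. Where $\zeta>0$ we have $Pw_\varepsilon=\beta\ge\bar u$, and where $\zeta<0$ we have $Pw_\varepsilon=\alpha\le\bar u$. Also $cw_\varepsilon\zeta\ge0$. Testing (4.2) with $\zeta$, we obtain
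$$
\varepsilon\lambda_A\|\nabla\zeta\|_2^2\le\varepsilon\langle Bw_\varepsilon,\zeta\rangle=(\bar u-Pw_\varepsilon,\zeta)\le0 .
$$
Thus $\zeta=0$.

*Step 3: $\{w_\varepsilon\}$ is bounded in $H_0^1(\Omega)$ and $Pw_\varepsilon\to\bar u$.* Put $u_\varepsilon=Pw_\varepsilon\in\mathcal U_{\alpha,\beta}$. Equation (4.2) says that $z_{\bar u-u_\varepsilon}=\varepsilon w_\varepsilon$. By (3.3) and Step 2,
$$
(\bar u,\bar u-u_\varepsilon)\le\varepsilon\kappa M .
$$
Since $u_\varepsilon(x)$ is the projection of $w_\varepsilon(x)$ onto an interval containing $\bar u(x)$, we have $(w_\varepsilon-u_\varepsilon)(\bar u-u_\varepsilon)\le0$ a.e. Testing (4.2) with $w_\varepsilon$ therefore gives
$$
\varepsilon\lambda_A\|\nabla w_\varepsilon\|_2^2\le(w_\varepsilon,\bar u-u_\varepsilon)\le(u_\varepsilon,\bar u-u_\varepsilon)\le\varepsilon\kappa M-\|\bar u-u_\varepsilon\|_2^2 .
$$
Hence $\lambda_A\|\nabla w_\varepsilon\|_2^2\le\kappa M$, and $Pw_\varepsilon\to\bar u$ in $L^2(\Omega)$ as $\varepsilon\downarrow0$.

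Along a sequence $\varepsilon\downarrow0$, the functions $w_\varepsilon$ converge to some $\bar w$, weakly in $H_0^1(\Omega)$ and strongly in $L^2(\Omega)$. Then $\lambda_A\|\nabla\bar w\|_2^2\le\kappa M$, and $\bar u=P\bar w$ because $P$ is continuous in $L^2(\Omega)$. If $\alpha,\beta\in H^1(\Omega)$, then $P\bar w\in H^1(\Omega)$, and its gradient equals $\nabla\bar w$, $\nabla\alpha$ or $\nabla\beta$ at almost every point. This proves (4.1). $\square$

The Slater condition was used only to obtain (3.3). It cannot be omitted from the theorem.

**Counterexample.** Take $A=-\Delta$, $a_0=L=0$, $N=1$, $\alpha=-1$ and $\beta=1$. Let $K\subset\Omega$ be a closed ball and let $\hat u$ be the characteristic function of a half-ball of $K$. Set $g(x,y)=(y-y_{\hat u}(x))^2$, $a=-\infty$ and $b=0$. Then (A1)–(A4) hold. Every feasible control has the state $y_{\hat u}$ on $K$, and hence equals $\hat u$ a.e. in $K$. Since $\hat u$ vanishes outside $K$, it is the unique global minimum of (P), but $\hat u\notin H^1(\Omega)$.
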